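# A one-factorization corrector algorithm with a dimension-free rate for semi-random semi-definite programs with Θ(n²) constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study semi-definite programs of order $n$ whose data are Gaussian perturbations, of relative size at least $\sigma$, of arbitrary normalized data. The number of constraints lies between $\sigma N$ and $(1-\sigma)N$, where $N=n(n+1)/2$, and at least $\sigma N$ constraints are pure noise. Let $\kappa=\sigma^{-O(1)}$. Outside an event of probability at most $\kappa e^{-N/\kappa}$, every such problem that is strictly feasible with margin $\sigma$ is solved by repeated back-solves with a single Newton matrix, at the global linear rate $1-1/\kappa$. For fixed $\sigma$, relative error $\varepsilon$ therefore needs $\mathcal O(\log\varepsilon^{-1})$ back-solves, independently of $n$. An exactly feasible, well-centred point with normalized gap at most $\varepsilon$ needs $\mathcal O(\log(n/\varepsilon))$ back-solves. The proof rests on a dimension-free form of generic nondegeneracy, which fails for linear programming.

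**Keywords:** semi-definite programming; corrector algorithm; Schatten 1-norm; smoothed analysis; complexity bound

*AMS Subject Classifications:* 90C22; 90C51; 60B20

## 1. Introduction

Interior-point methods (IPMs) for semi-definite programming (SDP) need far fewer iterations than their theory allows. Much of the work on wide neighbourhoods aims to close this gap. Ai and Zhang [1] obtained the bound $\mathcal O(\sqrt n\log\varepsilon^{-1})$ in a wide neighbourhood, and Li and Terlaky [9] extended it to SDP. Yang, Liu and Zhang [23] proved the same bound in a Schatten 1-norm neighbourhood, for a method that reuses each factorization in the manner of Mehrotra [13]. These bounds match those of short-step methods. They do not explain why randomly generated problems are so much easier.

Probabilistic analyses through condition numbers [3,6] control the logarithm and retain the factor $\sqrt n$. The one-step analysis of Mizuno, Todd and Ye [14] predicts smaller bounds, but it is heuristic. Ranks, stability and polynomial solvability of random SDPs are studied in [4,24,25]. In the worst case, the barrier of Song and Zhang [18] gives $\tilde{\mathcal O}(\sqrt m)$ iterations for $m$ constraints, which does not help when $m>n$. For $m=\Theta(n^2)$, the best running time reported in [19] is $n^{4.5+o(1)}$ (see also [7]), while the input has size $\Theta(n^4)$.

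In this paper, we remove the factor $\sqrt n$ in a semi-random model. Let $N=n(n+1)/2$. An adversary chooses normalized data with $\sigma N\le m\le(1-\sigma)N$, where at least $\sigma N$ constraint matrices are zero. All data then receive Gaussian noise of relative size at least $\sigma$. Purely Gaussian constraint matrices are a special case. For fixed $\sigma$, we prove that with overwhelming probability the following statements hold whenever the perturbed problem is strictly feasible with margin $\sigma$.

- One factorization and $\mathcal O(\log\varepsilon^{-1})$ back-solves give the optimal solution with relative error $\varepsilon$.
- One factorization and $\mathcal O(\log(n/\varepsilon))$ back-solves give a feasible point of the neighbourhood of [23] with normalized gap at most $\varepsilon$.
- Without any factorization, $\mathcal O(mn^2\log^2\varepsilon^{-1})$ operations give the solution with normalized error $\varepsilon$. This is linear in the input size.

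All constants are polynomial in $1/\sigma$. We make no attempt to reduce the degree.

The iteration itself is not new, and it is not the algorithm of [23]. It is Douglas–Rachford splitting [11] applied to the central path equations. For $\mu=0$ it is the boundary point or alternating direction method [12,22], and for $\mu>0$ it is akin to the inner iteration of [10]. Local linear convergence under strict complementarity is known [8], with instance-dependent rate and radius. Dimension-free rates are known for recovering a planted structured signal from Gaussian measurements [15]. Here the solution depends on the constraints and has rank proportional to $n$. To our knowledge, no global dimension-free rate was known in this setting, even for purely Gaussian constraints.

The main step concerns the rank $r$ of the primal solution. Generically [2,16],

$$\frac{r(r+1)}2\le m\le N-\frac{(n-r)(n-r+1)}2. \tag{1}$$

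We show that both inequalities hold with slack proportional to $N$. Otherwise, a nearly square random matrix would make the solution highly sensitive to the data in many directions, and convexity of the optimal value does not permit so many. The slack makes the relevant random matrices properly rectangular, and hence well conditioned.

Section 2 collects properties of a spectral splitting, and Section 3 defines robust nondegeneracy. Section 4 gives the model and the algorithm. Section 5 contains the complexity analysis, and Section 6 concludes.

### 1.1 Notations

The space $\mathbb S^n$ of symmetric matrices, with $U\bullet V=\mathrm{Tr}(UV)$, is identified with $\mathbb R^N$. We write $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_1$ for the Schatten 1-norm, and $\|\cdot\|$ for Euclidean and operator norms.

For a subspace $\mathcal B\subseteq\mathbb R^n$, let $\mathbb S(\mathcal B)$ be the space of symmetric matrices with range in $\mathcal B$. Then

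$$\dim\mathbb S(\mathcal B+\mathcal W)\le\dim\mathbb S(\mathcal B)+n\dim\mathcal W. \tag{2}$$

Let $\mathcal A:\mathbb S^n\to\mathbb R^m$ be linear. The orthogonal projections onto $\operatorname{ran}\mathcal A^*$ and $\ker\mathcal A$ are $\mathcal P$ and $\mathcal Q$. For a subspace $E\subseteq\mathbb S^n$, the projection onto $E$ is $P_E$, and $s_{\min}(\mathcal A|_E)$ is the least of the $\min\{m,\dim E\}$ singular values of the restriction.

An orthonormal basis $q_1,\dots,q_n$ of $\mathbb R^n$ gives orthonormal coordinates on $\mathbb S^n$ along $q_iq_j^T+q_jq_i^T$, indexed by pairs $e=(i,j)$ with $i\le j$. For a set $\mathcal I$ of pairs, $\mathcal A_{\mathcal I}$ consists of the corresponding columns of $\mathcal A$.

We use standard Gaussian tail bounds and the following fact [21]. For $t\le1$, every subset of the unit ball of a $d$-dimensional normed space contains a $t$-net of size at most $(3/t)^d$.

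## 2. Some properties of the spectral splitting

For $\mu\ge0$, the *$\mu$-splitting* of $Z\in\mathbb S^n$ is

$$X=\tfrac12\big((Z^2+4\mu I)^{1/2}+Z\big),\qquad S=X-Z.$$

It is the unique pair with $X,S\succeq0$, $X-S=Z$ and $XS=\mu I$. For $\mu=0$ it is $(Z^+,-Z^-)$, where $z^+=\max\{z,0\}$ and $z^-=\min\{z,0\}$ act on the eigenvalues.

**Lemma 2.1** *Let $(X,S)$ and $(X',S')$ be $\mu$-splittings, and put $U=X-X'$, $V=S'-S$. Let $\Pi,\Pi'$ be the spectral projections of $X,X'$ for eigenvalues at most $M>0$. Then*

$$2M\,U\bullet V\ge\mathrm{Tr}(\Pi U\Pi'S'\Pi'U\Pi)\ge0.$$

*Proof* Let $q_i$ be common eigenvectors of $X,S$, with eigenvalues $x_i,s_i$. Define $q_j',x_j',s_j'$ likewise, and put

$$U_{ij}=q_i^TUq_j'=(x_i-x_j')q_i^Tq_j',\qquad V_{ij}=q_i^TVq_j'=(s_j'-s_i)q_i^Tq_j'.$$

In the scalar splitting, $x$ is nondecreasing and $s$ is nonincreasing in $z$. Hence $U_{ij}V_{ij}\ge0$. Since $x_is_i=x_j's_j'$, we have $(x_i+x_j')V_{ij}=(s_i+s_j')U_{ij}$. Thus $2MU_{ij}V_{ij}\ge s_j'U_{ij}^2$ whenever $x_i,x_j'\le M$. Summing proves the lemma. ∎

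For a scalar function $u$ and eigenvalues $z_i,z_j$, let $u[e]$ be the divided difference at $z_i,z_j$. It is $u'(z_i)$ when they coincide.

**Lemma 2.2** *Let $u,v$ be nondecreasing and smooth near the spectrum of $Z$. In an eigenbasis of $Z$, the absolute Jacobian determinant of $(Z,y)\mapsto(\mathcal Au(Z),\mathcal A^*y-v(Z))$ is*

$$\sum_{|\mathcal I|=m}(\det\mathcal A_{\mathcal I})^2\prod_{e\in\mathcal I}u[e]\prod_{e\notin\mathcal I}v[e]. \tag{3}$$

*Proof* The derivatives $D_u,D_v$ of the matrix functions are diagonal, with entries $u[e],v[e]$ [5, Theorem V.3.3]. If $D_v$ is invertible, the absolute determinant is $\det D_v\det(\mathcal AD_uD_v^{-1}\mathcal A^*)$. The Cauchy–Binet formula gives (3). The general case follows by continuity. ∎

## 3. Robust nondegeneracy

The nondegeneracy conditions of [2] say, for a strictly complementary pair, that $\mathcal P$ is injective on $\mathbb S(\operatorname{ran}X^*)$ and $\mathcal Q$ is injective on $\mathbb S(\operatorname{ran}S^*)$. We require these properties to survive an arbitrary enlargement of the ranges by a fixed fraction of $n$.

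**Definition 3.1** Let $\delta,\gamma\in(0,1)$. A subspace $\mathcal B\subseteq\mathbb R^n$ is *$(\delta,\gamma)$-stable for $\mathcal P$* if

$$\|\mathcal PU\|_F\ge\gamma\|U\|_F\quad\text{whenever }U\in\mathbb S(\mathcal B+\mathcal W)\text{ and }\dim\mathcal W\le5\delta n.$$

Stability for $\mathcal Q$ is defined in the same way. A nonsingular $Z^*$ with $0$-splitting $(X^*,S^*)$ is *$(\delta,\gamma)$-nondegenerate* if

(i) at most $\delta n$ eigenvalues of $Z^*$ lie in $[-\gamma,\gamma]$;

(ii) $\operatorname{ran}X^*$ is $(\delta,\gamma)$-stable for $\mathcal P$, and $\operatorname{ran}S^*$ is $(\delta,\gamma)$-stable for $\mathcal Q$.

The following null space argument is familiar from compressed sensing. It converts the Schatten 1-norm bounds supplied by duality into Frobenius bounds.

**Proposition 3.2** *If $\{0\}$ is $(\delta,\gamma)$-stable for both projections, then*

$$\|U\|_F\le\frac{2\|U\|_1}{\gamma\sqrt{\delta n}}\qquad\text{for all }U\in\ker\mathcal A\cup\operatorname{ran}\mathcal A^*.$$

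*Proof* Write $U=U_1+U_2$, where $U_1$ contains the eigenvalues of modulus greater than $\|U\|_1/(\delta n)$. Then $\operatorname{rank}U_1\le\delta n$ and $\|U_2\|_F^2\le\|U\|_1^2/(\delta n)$. If $\mathcal PU=0$, then $\gamma\|U_1\|_F\le\|\mathcal PU_1\|_F\le\|U_2\|_F$, which gives the bound. The case $\mathcal QU=0$ is identical. ∎

## 4. SDP problem and algorithm

### 4.1 SDP problem

We consider the pair

$$\min\{C\bullet X:\mathcal AX=b,\ X\succeq0\},\qquad\max\{b^Ty:\mathcal A^*y+S=C,\ S\succeq0\}.$$

A *solution* is a feasible triple with $XS=0$. Fix $\sigma\in(0,1/2]$. The problem has *margin $\sigma$* if some feasible triple $(\hat X,\hat y,\hat S)$ satisfies

$$\sigma I\preceq\hat X\preceq\sigma^{-1}I,\qquad\sigma I\preceq\hat S\preceq\sigma^{-1}I.$$

The algorithm does not need this triple. Its existence guarantees a solution and, for each $\mu>0$, a central point with $X(\mu)S(\mu)=\mu I$. Put $Z(\mu)=X(\mu)-S(\mu)$. A solution is denoted by $(X^*,y^*,S^*)$ and corresponds to $\mu=0$, with $Z^*=Z(0)$.

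The data are

$$\mathcal A=\bar{\mathcal A}+\frac{\sigma_1}{\sqrt N}G,\qquad b=\bar b+\mathcal A\bar X+\sigma_2\sqrt{\frac nN}\,g,\qquad C=\bar C+\sigma_2\sqrt{\frac nN}\,g'. \tag{4}$$

Here $G\in\mathbb R^{m\times N}$, $g\in\mathbb R^m$ and $g'\in\mathbb R^N$ have independent standard Gaussian entries. The other quantities are deterministic and satisfy the following assumptions.

**A.1** $\sigma N\le m\le(1-\sigma)N$, $\ \|\bar{\mathcal A}\|\le1$ and $\operatorname{rank}\bar{\mathcal A}\le m-\sigma N$.

**A.2** $\|\bar X\|_F,\|\bar C\|_F\le\sqrt n/\sigma$ and $\sigma_1,\sigma_2\in[\sigma,1]$.

The noise in each constraint matrix has Frobenius norm about $\sigma_1$, and the noise in $C$ has Frobenius norm about $\sigma_2\|I\|_F$. The choice $\bar X=0$ gives independent perturbations of all data, while $\bar X\succ0$ allows planted feasibility. The rank condition holds if at least $\sigma N$ constraint matrices have mean zero. Almost surely $\mathcal A$ is surjective, and we assume this throughout.

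A positive number is *moderate* if it lies between $\sigma^a$ and $\sigma^{-a}$ for an absolute constant $a$. An event is *negligible* if its probability is at most $Ke^{-N/K}$ for a moderate $K$. When proving that an event is negligible, we may assume that $n$ exceeds any given moderate number. The events $\|\mathcal A\|>4$ and $\|C\|_F>(3+1/\sigma)\sqrt n$ are negligible.

### 4.2 Algorithm

Let $(X,S)$ be the $\mu$-splitting of $Z$. The corrector direction solves

$$\mathcal A\Delta X=b-\mathcal AX,\qquad\mathcal A^*y+\Delta S=C-S,\qquad\Delta X+\Delta S=0. \tag{5}$$

The matrix of this system is the primal–dual Newton matrix at $X=S=I$. The system reduces to

$$\mathcal A\mathcal A^*y=b-\mathcal AX+\mathcal A(C-S). \tag{6}$$

Define $T_\mu(Z)=Z+\Delta X$.

The neighbourhood $\mathcal N_1(\tau,\beta)$ of [23] consists of the strictly feasible triples with

$$\|(\tau\bar\mu I-X^{1/2}SX^{1/2})^+\|_1\le\beta\tau\bar\mu,\qquad\bar\mu=X\bullet S/n.$$

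---

**Algorithm 1** One-factorization corrector algorithm

**Input:** $\varepsilon\in(0,1]$, $\tau\in(0,1/4]$ and $\beta\in(0,1)$.

**Step 1.** Factorize $\mathcal A\mathcal A^*$. Set $\mu=\varepsilon/2$ and $Z=0$.

**Step 2.** Compute the $\mu$-splitting $(X,S)$ of $Z$ and solve (5).

**Step 3.** If $(X+\Delta X,y,S+\Delta S)$ lies in $\mathcal N_1(\tau,\beta)$ and has gap at most $n\varepsilon$, return it.

**Step 4.** Set $Z:=Z+\Delta X$ and go to Step 2.

---

Every trial point in Step 3 satisfies the linear equations, but the early ones need not be positive semi-definite. We work in real arithmetic with exact eigenvalue decompositions, each counted as $\mathcal O(n^3)$ operations.

## 5. Complexity analysis

We first show that robust nondegeneracy gives a contraction. We then prove that it holds in the model (4).

### 5.1 Contraction

Take two matrices $Z,Z'$, and define $U,V$ from their $\mu$-splittings as in Lemma 2.1. Then $Z-Z'=U+V$. By (5), the two directions $\Delta X$ differ by $-\mathcal PU-\mathcal QV$. Hence $T_\mu(Z)-T_\mu(Z')=\mathcal QU+\mathcal PV$, and

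$$\|T_\mu(Z)-T_\mu(Z')\|_F^2=\|Z-Z'\|_F^2-\big(\|\mathcal PU\|_F^2+\|\mathcal QV\|_F^2+2U\bullet V\big). \tag{7}$$

In particular, $T_\mu$ is nonexpansive. It fixes $Z(\mu)$.

**Lemma 5.1** *Let $Z^*$ be $(\delta,\gamma)$-nondegenerate, and let $Z'=Z(\mu)$ with $\mu\ge0$. Suppose that the four matrices in the $\mu$-splittings of $Z$ and $Z'$ have Schatten 1-norm at most $Ln$, where $L\ge1$. Then*

$$\|T_\mu(Z)-Z'\|_F^2\le\Big(1-\frac{\gamma^3\delta^2}{64L}\Big)\|Z-Z'\|_F^2.$$

*Proof* Apply Lemma 2.1 with $M=L/\delta$. Both $\Pi$ and $\Pi'$ have corank at most $\delta n$.

We first find a subspace of $\operatorname{ran}S^*$, of codimension at most $2\delta n$ in it, whose projection $F_0$ satisfies $\gamma\delta F_0\preceq S'$. Let $\Pi^*$ be the spectral projection of $S^*$ for eigenvalues greater than $\gamma$. If $\mu=0$, take $F_0=\Pi^*$.

If $\mu>0$, the identity $(X'-X^*)\bullet(S'-S^*)=0$ gives $X'\bullet S^*\le n\mu$. Therefore

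$$\mathrm{Tr}(\Pi^*S'^{-1}\Pi^*)\le n/\gamma.$$

Remove from $\operatorname{ran}\Pi^*$ the at most $\delta n$ eigenvectors of this matrix with eigenvalue greater than $1/(\gamma\delta)$. The remaining projection satisfies $\|S'^{-1/2}F_0\|^2\le1/(\gamma\delta)$, as required.

Let $F$ project onto $\operatorname{ran}F_0\cap\operatorname{ran}\Pi\cap\operatorname{ran}\Pi'$. This space has codimension at most $4\delta n$ in $\operatorname{ran}S^*$, and $\gamma\delta F\preceq\Pi'S'\Pi'$. Put

$$U_2=\Pi UF+FU\Pi-FUF,\qquad U_1=U-U_2.$$

By Lemma 2.1,

$$\|U_2\|_F^2\le2\|\Pi UF\|_F^2\le\frac{4L}{\gamma\delta^2}\,U\bullet V.$$

Moreover $\Pi U_1F=0$, so $\operatorname{rank}(U_1F)\le\delta n$. Thus $U_1$ vanishes on a subspace of codimension at most $5\delta n$ in $\operatorname{ran}S^*=(\operatorname{ran}X^*)^\perp$. Stability of $\operatorname{ran}X^*$ applies to $U_1$ and yields $\gamma\|U\|_F\le\|\mathcal PU\|_F+2\|U_2\|_F$. Hence

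$$\gamma^2\|U\|_F^2\le2\|\mathcal PU\|_F^2+\frac{32L}{\gamma\delta^2}\,U\bullet V.$$

Exchanging the primal and dual roles gives the same inequality for $V$ and $\mathcal Q$. Since $\|Z-Z'\|_F^2\le2\|U\|_F^2+2\|V\|_F^2$, the result follows from (7). ∎

### 5.2 Distribution of the solution

For fixed $\mathcal A$, define the Lipschitz map

$$\Phi(Z,y)=(\mathcal AZ^+,\ \mathcal A^*y-Z^-).$$

Then $\Phi(Z,y)=(b,C)$ exactly when $(Z^+,y,-Z^-)$ is a solution. At a nonsingular $Z$, let $\pi_e\in[0,1]$ be the divided differences of $z^+$. In the coordinates of an eigenbasis,

$$D\Phi(\Delta,h)=(\mathcal AU,\ \mathcal A^*h-V),\qquad U_e=\pi_e\Delta_e,\quad V_e=(1-\pi_e)\Delta_e. \tag{8}$$

The absolute Jacobian $J(\mathcal A,Z)$ is given by (3). Let $\Omega$ be the open set on which $Z$ has distinct nonzero eigenvalues and $J>0$.

**Lemma 5.2** *The map $\Phi$ is injective on $\Omega$. Almost surely, if a solution exists, then it is unique, $(Z^*,y^*)\in\Omega$, and (1) holds. On the event that a solution exists, $(\mathcal A,Z^*,y^*)$ has the sub-probability density*

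$$p(\mathcal A)\,\rho_{\mathcal A}(\Phi(Z,y))\,J(\mathcal A,Z), \tag{9}$$

*where $p$ is the density of $\mathcal A$ and $\rho_{\mathcal A}$ is the conditional density of $(b,C)$.*

*Proof* The set of solutions is convex, so each fibre of $\Phi$ is convex. A point of $\Omega$ is isolated in its fibre by the inverse function theorem. It is therefore the whole fibre.

The complement of $\Omega$ consists of a null set and of critical points. Its image is null, by the Lipschitz property and Sard's theorem. A change of variables now gives (9).

Finally, $J>0$ requires a set $\mathcal I$ in (3) that contains every pair of positive eigenvalues and no pair of negative eigenvalues. This gives (1). ∎

Fix a moderate $R\ge1/\sigma$. Let $\mathcal G$ be the event that $\|\mathcal A\|\le4$ and that a solution exists with

$$\|X^*\|_F,\ \|S^*\|_F,\ \|y^*\|\le R\sqrt n. \tag{10}$$

"Typically on $\mathcal G$" will mean "on $\mathcal G$, outside a negligible event".

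### 5.3 Consequences of the noise in $b$ and $C$

In this subsection we condition on $\mathcal A$, with $\|\mathcal A\|\le4$. The vector $w=(b,C)$ is then Gaussian in dimension at most $2N$, with covariance $(\sigma_2^2n/N)I$.

**Lemma 5.3** *Let $\theta\in(0,1]$, and let $\Psi$ be smooth and injective on an open set containing a measurable set $\mathcal E$. Suppose that on $\mathcal E$*

$$\|\Psi(w)-w\|\le\theta\sigma\sqrt n,\qquad|\det D\Psi(w)|\ge e^{5\theta N}.$$

*Then $\mathbb P(w\in\mathcal E)\le2e^{-\theta N}$.*

*Proof* Let $\mathcal E'$ be the part of $\mathcal E$ within distance $3\sigma_2\sqrt n$ of the mean. The rest has probability at most $e^{-N}$. On $\mathcal E'$ we have $\rho_{\mathcal A}(\Psi(w))\ge e^{-4\theta N}\rho_{\mathcal A}(w)$. Hence

$$1\ge\int_{\mathcal E'}\rho_{\mathcal A}(\Psi(w))\,|\det D\Psi(w)|\,dw\ge e^{\theta N}\,\mathbb P(w\in\mathcal E').\qquad∎$$

**Lemma 5.4** *Let $\delta\le1$ be moderate, and put $\eta=\sigma\delta^2/30$. Typically on $\mathcal G$, fewer than $\delta n$ eigenvalues of $Z^*$ lie in $[-\eta,\eta]$.*

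*Proof* Almost surely no eigenvalue equals $\pm\eta$. Put $f(z)=z+\max\{-\eta,\min\{z,\eta\}\}$ and define

$$\Psi(\Phi(Z,y))=\Phi(f(Z),y).$$

The divided differences of $f(z)^+$ and $f(z)^-$ are at least those of $z^+$ and $z^-$. They are exactly twice as large when both eigenvalues lie in $(-\eta,\eta)$.

By Lemma 2.2, the injective map $(Z,y)\mapsto(f(Z),y)$ sends these points of $\Omega$ into $\Omega$. Thus $\Psi$ is injective. If $k\ge\delta n$ eigenvalues lie in $(-\eta,\eta)$, the same lemma gives

$$|\det D\Psi|\ge2^{k(k+1)/2}\ge2^{\delta^2N}.$$

The displacement is at most $4\eta\sqrt n$. Apply Lemma 5.3 with $\theta=2\delta^2/15$. ∎

On $\Phi(\Omega)$ the solution depends smoothly on the data. Define

$$H_1=-\frac{\partial X^*}{\partial C},\qquad H_2=\frac{\partial y^*}{\partial b}.$$

The optimal value is concave in $C$ with gradient $X^*$, and convex in $b$ with gradient $y^*$. Both operators are therefore symmetric and positive semi-definite.

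**Lemma 5.5** *Let $\zeta\le1$ be moderate, and put $\Lambda=8R/(\sigma\zeta)$. Typically on $\mathcal G$, each of $H_1,H_2$ has fewer than $\zeta N$ eigenvalues that are at least $\Lambda$.*

*Proof* Consider the maps

$$\Psi_1(b,C)=(b,\ C-X^*/\Lambda),\qquad\Psi_2(b,C)=(b+y^*/\Lambda,\ C).$$

Each fixes one variable and adds a monotone map to the identity in the other. Both are therefore injective. Under (10), their displacements are at most $\zeta\sigma\sqrt n/8$.

Their Jacobians are $\det(I+H_i/\Lambda)$. This is at least $2^{\zeta N}$ if the assertion fails for $H_i$. Apply Lemma 5.3 with $\theta=\zeta/8$. ∎

### 5.4 Technical results on singular values

The ranges of $X^*$ and $S^*$ depend on $\mathcal A$, so estimates for fixed subspaces do not apply directly. We call a law of $\mathcal A$ *admissible* if it is either the original law or the conditional law obtained from (9) for a fixed $(Z,y)$ satisfying (10).

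A probability bound valid for all admissible laws can be integrated over $(Z,y)$. It then applies on $\mathcal G$ to subspaces determined by the solution.

The next proof adapts the distance argument of Rudelson and Vershynin [17].

**Lemma 5.6** *For each moderate $\alpha\le1$ there is a moderate $K\ge1$ with the following property. Under every admissible law, for every fixed nonzero subspace $E\subseteq\mathbb S^n$ with $|\dim E-m|\ge\alpha N$ and every $t>0$,*

$$\mathbb P\big(\|\mathcal A\|\le4,\ s_{\min}(\mathcal A|_E)\le t\big)\le K(Kt)^{\alpha N/4}.$$

*Proof* We may assume $Kt\le1$ and $\alpha N\ge8$.

Fix a unit $u\in\mathbb S^n$ and condition on $\mathcal A|_{u^\perp}$. As a function of $\xi=\mathcal Au$, the first two factors of (9) are proportional to a Gaussian density. Its inverse covariance is at most

$$\Big(\frac N{\sigma_1^2}+\frac N{\sigma_2^2n}\big(\|Z^+-\bar X\|_F^2+\|y\|^2\big)\Big)I\preceq\frac{6R^2N}{\sigma^2}I. \tag{11}$$

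The matrix $\mathcal A$ depends on $\xi$ through the rank-one term $\xi u^T$. Each $\det\mathcal A_{\mathcal I}$ is thus affine in $\xi$. By (3), $J$ is a sum of squares of affine functions.

For an affine function $\ell$ of a Gaussian vector, $\mathbb E\ell^4\le3(\mathbb E\ell^2)^2$. Minkowski's inequality gives $\mathbb EJ^2\le3(\mathbb EJ)^2$. By the Cauchy–Schwarz inequality, an event of Gaussian probability $q$ has probability at most $\sqrt{3q}$ after weighting by $J$.

Now project $\xi$ onto a fixed subspace of dimension $d=\lceil\alpha N\rceil$. A ball of radius $\varrho$ there has volume at most $(2\pi e\varrho^2/d)^{d/2}$. Together with (11), this shows that

$$\mathbb P\big(\operatorname{dist}(\xi,Y)\le\varrho\big)\le\sqrt3\Big(\frac{5R\varrho}{\sigma\sqrt\alpha}\Big)^{\alpha N/2} \tag{12}$$

for every subspace $Y$ of codimension at least $\alpha N$ that is determined by $\mathcal A|_{u^\perp}$. The same bound holds under the original law.

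Suppose first that $\dim E\le m-\alpha N$. Split $E$ orthogonally into $k\le9/\alpha$ spaces $E_i$, each of dimension at most $\alpha N/4$. Choose a $t$-net in the unit sphere of each $E_i$.

If a unit $U\in E$ satisfies $\|\mathcal AU\|\le t$, then one of its components has norm at least $k^{-1/2}$. When $\|\mathcal A\|\le4$, a net point $u\in E_i$ therefore satisfies

$$\operatorname{dist}\big(\mathcal Au,\ \mathcal A(E\ominus E_i)\big)\le5t\sqrt k.$$

There are at most $k(3/t)^{\alpha N/4}$ net points. Summing (12) over them proves the assertion.

Suppose next that $\dim E\ge m+\alpha N$. Apply the same argument to $P_E\mathcal A^*:\mathbb R^m\to E$, splitting $\mathbb R^m$ instead. For a unit $h$, use $\xi=\mathcal A^*h$ and condition on $\mathcal A^*|_{h^\perp}$. The dependence is again of rank one, and (11) is unchanged. The image of the other blocks has codimension at least $\alpha N$ in $E$, so (12) applies. ∎

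**Lemma 5.7** *For each moderate $\alpha\le1$ there are moderate $\delta,\gamma$ with the following property. Under every admissible law and for every fixed $\mathcal B\subseteq\mathbb R^n$, outside a negligible event, $\|\mathcal A\|\le4$ implies:*

(i) *if $\dim\mathbb S(\mathcal B)\le m-2\alpha N$, then $\mathcal B$ is $(\delta,\gamma)$-stable for $\mathcal P$;*

(ii) *if $\dim\mathbb S(\mathcal B)\le N-m-2\alpha N$, then $\mathcal B$ is $(\delta,\gamma)$-stable for $\mathcal Q$.*

*Proof* Put $\delta=\alpha/80$, $\ell=\lfloor5\delta n\rfloor$ and $t=1/(48eK^2)$, with $K$ from Lemma 5.6. Then $n\ell\le\alpha N/8$. In either case (2) gives $\dim\mathcal B^\perp\ge\ell$. It suffices to consider $\mathcal W\subseteq\mathcal B^\perp$ of dimension $\ell$.

Take a $(t/16)$-net, in operator norm, of the orthonormal $\ell$-frames in $\mathcal B^\perp$. For each frame in the net, let $\mathcal W$ be its span. Apply Lemma 5.6 to $E=\mathbb S(\mathcal B+\mathcal W)$ in case (i), and to its orthogonal complement in case (ii). The dimension condition follows from (2). The total failure probability is at most

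$$(48/t)^{\alpha N/8}K(Kt)^{\alpha N/4}=Ke^{-\alpha N/8}.$$

In case (i), we obtain $\|\mathcal PU\|_F\ge\|\mathcal AU\|/4\ge t\|U\|_F/4$ on $\mathbb S(\mathcal B+\mathcal W)$.

In case (ii), every unit vector of $\operatorname{ran}\mathcal A^*$ has distance at least $t/4$ from $\mathbb S(\mathcal B+\mathcal W)$. The smallest angle between two subspaces is symmetric in them. Hence $\|\mathcal QU\|_F\ge t\|U\|_F/4$ on $\mathbb S(\mathcal B+\mathcal W)$.

Replacing an arbitrary frame by its net point changes $U$ by at most $t\|U\|_F/8$ and preserves its norm. Thus $\gamma=t/8$ works. ∎

We also need many small singular values for square submatrices. Szarek [20] proved the following, with an absolute constant $c$. For a standard Gaussian $k\times k$ matrix and $j\le k/2$, the $j$th smallest singular value exceeds $cj/\sqrt k$ with probability at most $ce^{-j^2/c}$.

**Lemma 5.8** *There is an absolute constant $c_1$ with the following property. Let $\zeta\le\sigma/8$ be moderate. Outside a negligible event, for every orthonormal basis of $\mathbb R^n$ and every $\mathcal I$ with $|\mathcal I|=m$, the matrix $\mathcal A_{\mathcal I}$ has at least $2\zeta N$ singular values that are at most $c_1\zeta/\sqrt\sigma$.*

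*Proof* Put $k=m-\operatorname{rank}\bar{\mathcal A}\ge\sigma N$ and $j=\lceil2\zeta N\rceil\le3\zeta N$. After a rotation of $\mathbb R^m$, the last $k$ rows of $\bar{\mathcal A}$ vanish.

Fix the basis and $\mathcal I$. Condition on the first $m-k$ rows of $\mathcal A_{\mathcal I}$, and choose a $k$-dimensional subspace of their kernel. On this subspace, $\mathcal A_{\mathcal I}$ acts as $\sigma_1/\sqrt N$ times a standard Gaussian $k\times k$ matrix. Hence $\mathcal A_{\mathcal I}$ has $j$ singular values at most $3c\zeta/\sqrt\sigma$, except with probability $ce^{-4\zeta^2N^2/c}$.

Take a union over all $\mathcal I$ and a $\zeta$-net of orthogonal matrices. There are at most $2^N(3/\zeta)^{2N}$ choices, so the union is negligible. When $\|\mathcal A\|\le4$, passing to a net point changes $\mathcal A_{\mathcal I}$ by at most $8\zeta$ in operator norm. ∎

### 5.5 Slack in the rank inequalities

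The following lemma is the central step. A nearly tight inequality in (1) would produce $\zeta N$ directions with sensitivity of order $\zeta^{-2}$. Lemma 5.5 allows only order $\zeta^{-1}$.

**Lemma 5.9** *There is a moderate $\zeta$ such that, typically on $\mathcal G$,*

$$\dim\mathbb S(\operatorname{ran}X^*)\le m-\zeta N,\qquad\dim\mathbb S(\operatorname{ran}S^*)\le N-m-\zeta N.$$

*Proof* Work in an eigenbasis of $Z^*$. Put $E_+=\mathbb S(\operatorname{ran}X^*)$ and $E_-=\mathbb S(\operatorname{ran}S^*)$. Then $\pi_e=1$ on $E_+$ and $\pi_e=0$ on $E_-$.

*Choice of constants.* By (1), (2) and A.1, both $X^*$ and $S^*$ have rank at least $\sigma n/2$. Lemma 5.4 gives a moderate $\eta$ such that, typically, fewer than $\sigma n/8$ eigenvalues of $Z^*$ lie in $[-\eta,\eta]$. By (10), each of $X^*,S^*$ has at most $\sigma n/8$ eigenvalues above $3R/\sigma$.

Let $E_0$ be spanned by the coordinates that pair a positive with a negative eigenvalue, both of modulus in $(\eta,3R/\sigma]$. With $D=3R/(\sigma\eta)$, we have

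$$\dim E_0\ge\frac{\sigma^2N}{16},\qquad\frac1D\le\frac{\pi_e}{1-\pi_e}\le D\quad\text{on }E_0. \tag{13}$$

Apply Lemma 5.6 with $\alpha=\sigma^2/32$ to the two spaces

$$E'=E_+\oplus E_0,\qquad E''=(E_-\oplus E_0)^\perp.$$

There is a moderate $\gamma_0\le1$ such that, typically on $\mathcal G$, each space has $s_{\min}\ge\gamma_0$ whenever its dimension differs from $m$ by at least $\alpha N$.

Put $s=c_1\zeta/\sqrt\sigma$ and $\Lambda=8R/(\sigma\zeta)$. Since $D$ and $\gamma_0$ do not depend on $\zeta$, we can choose a moderate $\zeta\le\alpha$ so small that

$$s\le\frac{\gamma_0}2,\qquad\frac{100Ds^2}{\gamma_0^2}\le\frac1\Lambda. \tag{14}$$

Assume the conclusions of Lemmas 5.5 and 5.8 for this $\zeta$.

We use one fact from linear algebra. Let $H\succeq0$. Suppose that every vector $x$ of a $j$-dimensional space can be written as $x=Hv$ with $\Lambda\langle x,v\rangle\le\|x\|^2$. Then $H$ has at least $j$ eigenvalues that are at least $\Lambda$. This is the min–max principle for the inverse of $H$ on its range.

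*The first inequality.* Suppose that $\dim E_+>m-\zeta N$. By (1), we can extend $E_+$ to a coordinate space of dimension $m$. Apply Lemma 5.8 there and intersect with $E_+$. This gives a subspace of $E_+$, of dimension at least $\zeta N$, on which $\|\mathcal Au\|\le s\|u\|_F$.

By (13), $\dim E'\ge m+\alpha N$. For each such $u$, we can therefore choose $u'\in E'$, linearly in $u$, with

$$\mathcal A(u+u')=0,\qquad\|u'\|_F\le s\|u\|_F/\gamma_0.$$

Put $U=u+u'$. Then $\|U\|_F\ge\|u\|_F/2$, so these $U$ form a space of dimension at least $\zeta N$.

Define $\Delta\in E'$ by $\Delta_e=U_e/\pi_e$, and define $V$ by (8). Since $D\Phi(\Delta,0)=(0,-V)$, we have $U=H_1V$. By (13) and (14),

$$U\bullet V\le D\|u'\|_F^2\le\|U\|_F^2/\Lambda.$$

This contradicts Lemma 5.5.

*The second inequality.* Suppose that $\dim E_-^\perp<m+\zeta N$. By (1), $E_-^\perp$ contains a coordinate space of dimension $m$. Apply Lemma 5.8 to the transpose of the corresponding square matrix. Require also that $\mathcal A^*h$ vanish on the remaining coordinates of $E_-^\perp$. This gives a space of vectors $h$, of dimension at least $\zeta N$, with

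$$\|P_{E_-^\perp}\mathcal A^*h\|_F\le s\|h\|.$$

By (13), $\dim E''\le m-\alpha N$. We can therefore choose $h'$, linearly in $h$, with

$$P_{E''}\mathcal A^*(h+h')=0,\qquad\|h'\|\le s\|h\|/\gamma_0.$$

Put $\tilde h=h+h'$ and $V=\mathcal A^*\tilde h\in E_-\oplus E_0$. Then $\|\tilde h\|\ge\|h\|/2$ and $\|P_{E_0}V\|_F\le5s\|h\|/\gamma_0$.

Define $\Delta\in E_-\oplus E_0$ by $\Delta_e=V_e/(1-\pi_e)$, and define $U$ by (8). Since $D\Phi(\Delta,\tilde h)=(\mathcal AU,0)$, we have $\tilde h=H_2\mathcal AU$. Moreover,

$$\tilde h^T\mathcal AU=U\bullet V\le D\|P_{E_0}V\|_F^2\le\|\tilde h\|^2/\Lambda.$$

This again contradicts Lemma 5.5. ∎

**Theorem 5.10** *Assume (4), A.1 and A.2. For every moderate $R\ge1/\sigma$ there are moderate $\delta,\gamma$ such that, outside a negligible event, any solution satisfying (10) is unique and $(\delta,\gamma)$-nondegenerate.*

*Proof* Lemma 5.2 gives uniqueness and nonsingularity of $Z^*$. Apply Lemma 5.7 with $\alpha=\zeta/2$, under the conditional laws, to $\operatorname{ran}X^*$ and $\operatorname{ran}S^*$. Together with Lemma 5.9, this gives Definition 3.1(ii). Lemma 5.4 gives part (i), after decreasing $\gamma$ to at most $\sigma\delta^2/30$. ∎

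**Remark 5.11** The space $E_0$ represents rotations of the optimal face, and it has no counterpart in linear programming. There the optimal basis matrix is square. The proof of Lemma 5.8, with $j$ a large multiple of $\sqrt N$ and a union over the at most $2^N$ bases, shows that with high probability every basis has a singular value $\mathcal O((\sigma N)^{-1/2})$. Thus Theorem 5.10 has no dimension-free analogue for the nonnegative orthant.

### 5.6 Iteration bound

**Theorem 5.12** *There is an absolute constant $a$ with the following property. Assume (4), A.1 and A.2, and put $\kappa=\sigma^{-a}$. With probability at least $1-\kappa e^{-N/\kappa}$, if the problem has margin $\sigma$, then its solution is unique and the following hold.*

(i) *For every $\mu\in[0,1]$, the sequence $Z^0=0$, $Z^{j+1}=T_\mu(Z^j)$ satisfies*

$$\|Z^j-Z(\mu)\|_F\le(1-1/\kappa)^j\,\|Z(\mu)\|_F\qquad\text{for all }j\ge0.$$

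(ii) *For every $\varepsilon\in(0,1]$, Algorithm 1 stops after one factorization and at most $\kappa\log(2n/\varepsilon)$ back-solves.*

*Proof* We first choose $R$. Apply Lemmas 5.6 and 5.7 under the original law, whose bounds do not depend on the eventual choice of $R$. Take $E=\mathbb S^n$ and $\mathcal B=\{0\}$. Outside a negligible event, $s_{\min}(\mathcal A)$ has a moderate lower bound, and Proposition 3.2 applies with moderate constants.

For $\mu\in[0,1]$, orthogonality of feasible directions gives

$$\sigma\big(\|X(\mu)\|_1+\|S(\mu)\|_1\big)\le X(\mu)\bullet\hat S+\hat X\bullet S(\mu)=n\mu+\hat X\bullet\hat S\le\frac{2n}{\sigma^2}.$$

Apply Proposition 3.2 to $X(\mu)-\hat X$ and $S(\mu)-\hat S$, and use $\mathcal A^*y^*=C-S^*$. We obtain a moderate $R\ge1/\sigma$ with

$$\|X(\mu)\|_F,\ \|S(\mu)\|_F,\ \|y^*\|\le R\sqrt n\qquad(0\le\mu\le1). \tag{15}$$

By Theorem 5.10, we may assume that $Z^*$ is unique and $(\delta,\gamma)$-nondegenerate, with moderate $\delta,\gamma$.

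Nonexpansiveness gives $\|Z^j\|_F\le2\|Z(\mu)\|_F\le4R\sqrt n$. The matrices in the $\mu$-splitting of $Z^j$ thus have Schatten 1-norm at most $(4R+2)n$. Lemma 5.1 applies at every iteration with $L=6R$. This proves (i).

For (ii), define $U,V$ from $Z^j$ and $Z(\mu)$. By (5),

$$X+\Delta X-X(\mu)=\mathcal Q(U-V),\qquad S+\Delta S-S(\mu)=\mathcal P(U-V).$$

Since $U\bullet V\ge0$, both errors have norm at most $\|Z^j-Z(\mu)\|_F$. By (15), the least eigenvalues of $X(\mu)$ and $S(\mu)$ are at least $\mu/(R\sqrt n)$.

By (i), the errors fall below $\mu/(10R\sqrt n)$ after a moderate multiple of $\log(2n/\varepsilon)$ iterations. Each trial matrix then lies between $0.9$ and $1.1$ times its central counterpart. The eigenvalues of their product lie in $[0.81\mu,1.21\mu]$. Hence the trial point is strictly feasible, the positive part in the definition of $\mathcal N_1(\tau,\beta)$ vanishes, and the gap is at most $n\varepsilon$. Enlarging $a$ completes the proof. ∎

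The margin assumption holds automatically when the unperturbed problem is centred at the identity and the noise in $b,C$ is small.

**Corollary 5.13** *Assume (4) and A.1, with $\sigma_1\in[\sigma,1]$, $\bar b=0$ and $\bar X=\bar C=I$. Let $\sigma_2=\sigma^{a'}$ for a sufficiently large absolute constant $a'$. Then conclusions (i) and (ii) of Theorem 5.12 hold, with a moderate $\kappa$, with probability at least $1-2e^{-n}-\kappa e^{-N/\kappa}$.*

*Proof* Outside a negligible event, $s_{\min}(\mathcal A)\ge\gamma_1$ for a moderate $\gamma_1\le1$. Choose $a'\ge1$ so that $\sigma_2\le\gamma_1/16$. A triple satisfying the linear equations is

$$\hat X=I+\sigma_2\sqrt{n/N}\,\mathcal A^*(\mathcal A\mathcal A^*)^{-1}g,\qquad\hat y=0,\qquad\hat S=C.$$

Given $\mathcal A$, both $\hat X-I$ and $\hat S-I$ are centred Gaussian with covariance at most $I/(128n)$. A $1/4$-net of the unit sphere, of size $9^n$, shows that each has operator norm above $1/2$ with probability at most $2\cdot9^ne^{-4n}\le e^{-n}$. Otherwise the problem has margin $1/2$. Apply Theorem 5.12 with $\sigma^{a'}$ in place of $\sigma$. ∎

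**Corollary 5.14** *Assume (4), A.1 and A.2. Outside a negligible event, if the problem has margin $\sigma$, then for every $\varepsilon\in(0,1/2]$ matrices $X,S\succeq0$ with $XS=0$ and*

$$\|X-X^*\|_F^2+\|S-S^*\|_F^2\le\varepsilon^2n$$

*can be computed in $\sigma^{-O(1)}mn^2\log^2\varepsilon^{-1}$ operations.*

*Proof* Use $\mu=0$. By Theorem 5.12 and (15), $j=\sigma^{-O(1)}\log\varepsilon^{-1}$ exact steps give error at most $\varepsilon\sqrt n/2$. Since $T_0$ is nonexpansive, it suffices to compute each step with error at most $\varepsilon\sqrt n/(2j)$.

The eigenvalues of $\mathcal A\mathcal A^*$ are moderate, and the right-hand side of (6) has norm at most $\sigma^{-O(1)}\sqrt n$. Conjugate gradients therefore attain this accuracy in $\sigma^{-O(1)}\log\varepsilon^{-1}$ products with $\mathcal A$ and $\mathcal A^*$. Each product costs $\mathcal O(mn^2)$. The final bound follows from $\|U\|_F^2+\|V\|_F^2\le\|U+V\|_F^2$. ∎

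## 6. Conclusion

In the semi-random model (4), with $\Theta(n^2)$ constraints of which a fixed fraction are pure noise, SDPs with a fixed feasibility margin are, with overwhelming probability, well conditioned uniformly in the dimension. A single Newton matrix then gives global linear convergence at a rate independent of $n$. This applies both to the solution and to every central point with $\mu\le1$.

Three questions remain open here. The analysis does not cover $m\approx n$, which is the regime of the experiments in [23]. The rank condition on $\bar{\mathcal A}$ enters only through Lemma 5.8, and we do not know how far it can be weakened. Finally, we have not proved a dimension-free bound for the usual IPMs that refactorize at every iteration.
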